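\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\n}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\as}{\boldsymbol{\alpha}}
\newcommand{\has}{\hat{\boldsymbol{\alpha}}}
\begin{document}

\title{A Short Proof of the $\boldsymbol{\ell_2/\ell_2}$ Recovery Guarantee for Delsarte-Goethals Sensing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compressed sensing with a deterministic matrix, the randomness is supplied by the support of the signal. Calderbank, Howard and Jafarpour gave an $\ell_2/\ell_2$ error bound of this kind for the estimate that concludes their Chirp Reconstruction Algorithm. Their analysis relies on a group structure on the columns of the Delsarte-Goethals matrices and on two martingale arguments. This paper gives a self-contained proof that uses neither. Near isometry follows from Parseval's identity and Gershgorin's theorem, and it holds for all vectors on the random support at once. That uniformity closes a gap in the original argument at no cost in failure probability. The accompanying bound on chirp cross terms follows from Hoeffding's inequality for random signs. Both the error bound and the cross-term bound come out slightly sharper.
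\end{abstract}

\section{Introduction}

A compressed sensing system observes a vector $\as\in\mathbb{R}^{\n}$ through $N\ll\n$ noisy measurements $f=A\as+\mu$. Here $A=\Phi/\sqrt N$, and $\Phi$ is the $N\times\n$ \emph{sensing matrix}. The task is to estimate the vector $\as_k$ formed by the $k$ significant entries of $\as$. Throughout, unmarked norms are Euclidean or spectral, logarithms are natural, and $0<\epsilon<1$.

Cohen, Dahmen and DeVore \cite{CDD} showed that a worst-case error of order $\|\as-\as_k\|$ requires $N=\Omega(\n)$. Calderbank, Howard and Jafarpour \cite{CHJ} turned to a stochastic model, with a uniformly random support and white Gaussian noise in the data domain. Their main result is Theorem~6 of \cite{CHJ} and its consequence for Delsarte-Goethals matrices: with overwhelming probability, the least squares estimate $\has^*$ on the support satisfies
\begin{equation}\label{goal}
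\|\has^*-\as_k\|\le\frac{2}{1-\epsilon}\bigl(\|\as-\as_k\|+\|\mu\|\bigr).
\end{equation}
Behind it lies a Statistical Restricted Isometry Property, of which two forms must be distinguished.

\begin{definition}
The matrix $\Phi$ is \emph{$(k,\epsilon,\delta)$-StRIP} if a uniformly random $k$-sparse real unit vector $z$ satisfies
\begin{equation}\label{iso}
(1-\epsilon)\|z\|^2\le\|Az\|^2\le(1+\epsilon)\|z\|^2
\end{equation}
with probability greater than $1-\delta$. It is \emph{$(k,\epsilon,\delta)$-support-StRIP} if, with probability greater than $1-\delta$ over a uniformly random $k$-set $S$, \eqref{iso} holds for every complex $z$ supported on $S$.
\end{definition}

The second property implies the first. Theorem~2 of \cite{CHJ} takes the first from \cite{strip}, where the proof uses the group law on the columns, a computation of the mean, and a McDiarmid inequality for sampling without replacement. The proof of \eqref{goal} then applies \eqref{iso} to $\has^*-\as_k$. The entries of this vector depend on the support, so that step needs the second property (see Remark~\ref{counter}). Barg, Mazumdar and Wang \cite{BMW13} have also noted that the first property is too weak for recovery.

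The second property has been studied by Tropp \cite{Tropp}, by Chr\'etien and Darses \cite{CD}, and by Barg, Mazumdar and Wang \cite{BMW15}, using decoupling and noncommutative Khintchine or Chernoff inequalities. For Delsarte-Goethals matrices those bounds require $N$ of order at least $k\log k$, whereas \cite{CHJ} allows $N=O(k)$ in the Kerdock case.

We prove the second property directly, with the failure probability of \cite{CHJ}, from one observation. A low-degree random vector that vanishes off a random support splits into two parts. One has sparse Fourier coefficients, and coherence controls it. The other has small norm, and the frame bound controls it. Theorems~\ref{thm:strip}, \ref{thm:cross} and~\ref{thm:main} below imply Theorems~2, 5 and~6 of \cite{CHJ} for Delsarte-Goethals matrices, as well as \eqref{goal}. Theorem~\ref{thm:cross} is not needed for \eqref{goal}.

The idea of bounding moments of a random matrix through its action on low-degree polynomials is taken from recent work: see Heidary \cite{Heidary} on sparse embeddings, and Bandeira et al.\ \cite{Fock} on Gaussian series. Lemma~\ref{lem:low} is the estimate that makes it work here. The passage to independent selectors (compare \cite{CD}) and the symmetrization by swapping in Lemma~\ref{lem:swap} are standard devices.

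\section{Delsarte-Goethals Codes}

Let $m$ be odd, let $0\le r\le(m-1)/2$, and put $N=2^m$. The set $DG(m,r)$ consists of $2^{(r+1)m}$ binary symmetric $m\times m$ matrices, any two of which differ by a matrix of rank at least $m-2r$ over $\mathbb{F}_2$ \cite{H}. We use nothing else about it. The sensing matrix has one row for each $x\in\mathbb{F}_2^m$ and one column for each $c=(P,b)\in DG(m,r)\times\mathbb{F}_2^m$, so $\n=N^{r+2}$. Its entries are
\begin{equation}\label{entries}
\varphi_c(x)=i^{wt(d_P)+2wt(b)}\,i^{xPx^\top+2bx^\top},
\end{equation}
where $d_P$ is the diagonal of $P$, $wt$ is Hamming weight, and exponents are computed modulo $4$. Write
$$\eta=1-2r/m,\qquad \gamma=N^{-\eta/2},\qquad H=A^\dagger A-I.$$

\begin{lemma}\label{lem:frame}
We have $\|A\|^2=\n/N$. The matrix $H$ has zero diagonal and entries of modulus at most $\gamma$.
\end{lemma}
\begin{proof}
This is the usual Gauss sum calculation. The columns of $A$ with a given $P$ form an orthonormal basis, so $AA^\dagger=(\n/N)I$. For $P\ne P'$, the function $Q(x)=x(P-P')x^\top+2(b-b')x^\top \bmod 4$ depends only on $x \bmod 2$. Expanding $Q(x+z)-Q(x)$ gives
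$$\Bigl|\sum_x i^{Q(x)}\Bigr|^2=\sum_z i^{Q(z)}\sum_x(-1)^{z(P-P')x^\top}.$$
The inner sum vanishes unless $z$ lies in the binary kernel of $P-P'$. Hence the total is at most $4^rN=\gamma^2N^2$.
\end{proof}

By Gershgorin's theorem, every $z$ with at most $q+1$ nonzero entries satisfies
\begin{equation}\label{gersh}
|z^\dagger Hz|\le q\gamma\|z\|^2 .
\end{equation}

Let $1\le k<\n$. Let $\xi_1,\dots,\xi_\n$ be independent Bernoulli variables of mean $p=k/\n$, and put $D=\operatorname{diag}(\xi_c)$. The products
$$\chi_T=\prod_{c\in T}\frac{\xi_c-p}{\sqrt{p(1-p)}},\qquad T\subseteq\{1,\dots,\n\},$$
are orthonormal, and those with $|T|\le d$ span the polynomials in $\xi$ of degree at most $d$. For vector-valued functions of $\xi$ put $\langle g,h\rangle=\Ex[g^\dagger h]$ and $\|g\|_*^2=\langle g,g\rangle$. Let $V_q$ be the space of $\mathbb{C}^\n$-valued polynomials $g$ of degree at most $q+1$ with $Dg=g$.

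\begin{lemma}\label{lem:low}
For $g,h\in V_q$ we have $|\langle h,Hg\rangle|\le\theta\|h\|_*\|g\|_*$, where
$$\theta=q\gamma+2\sqrt{(1+q\gamma)k/N}+k/N .$$
\end{lemma}
\begin{proof}
The form is Hermitian, so it suffices to treat $h=g$ with $\|g\|_*=1$. Let $w_c$ be the average of the coordinate $g_c$ over the single variable $\xi_c$, and let $v=g-w$. Then $\langle v,w\rangle=0$ and $\|v\|_*\le1$.

\emph{The part $w$ is small.} Since $g_c$ vanishes when $\xi_c=0$, we have $g_c=\xi_cw_c/p$, and hence $\|w\|_*^2=p$. By Lemma~\ref{lem:frame}, both $\|Aw\|_*^2$ and $\|w\|_*^2$ lie in $[0,k/N]$. Therefore $|\langle w,Hw\rangle|\le k/N$.

\emph{The part $v$ has sparse coefficients.} Averaging over $\xi_c$ deletes exactly the terms $\chi_T$ with $c\in T$. So in the expansion $v=\sum_{|T|\le q+1}\hat v(T)\chi_T$, the vector $\hat v(T)$ is supported on $T$. Parseval's identity and \eqref{gersh} give $|\langle v,Hv\rangle|\le q\gamma$, and hence $\|Av\|_*^2\le1+q\gamma$.

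Now apply Cauchy-Schwarz to the middle term of
\begin{equation*}
\langle g,Hg\rangle=\langle v,Hv\rangle+2\operatorname{Re}\langle Av,Aw\rangle+\langle w,Hw\rangle.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:strip}
The $DG(m,r)$ sensing matrix is $(k,\epsilon,\delta)$-support-StRIP with
\begin{equation}\label{delta}
\delta=2\exp\Bigl(-\frac{\epsilon^2N^\eta}{32k}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Put $t=\epsilon/\gamma$, so that $\delta=2e^{-t^2/(32k)}$. If $k\le t$, then \eqref{gersh} gives \eqref{iso} on every support. If $t^2\le22k$, then $\delta>1$. We may therefore assume $t<k<t^2/22$, which gives $t>22$ and $k/N\le k\gamma^2<\epsilon^2/22$. Take $q=\lfloor t/4\rfloor$. Then $q\gamma\le\epsilon/4$, so
$$\theta/\epsilon\le\tfrac14+\sqrt{\tfrac5{22}}+\tfrac1{22}<0.773<e^{-1/4}.$$

Let $M=DHD$. For $1\le j\le q$ the columns of $M^j=D(HD)^j$ lie in $V_q$. If $g$ and $Mg$ both lie in $V_q$, then $\|Mg\|_*^2=\langle Mg,Hg\rangle$, and Lemma~\ref{lem:low} gives $\|Mg\|_*\le\theta\|g\|_*$. Iterating and summing over columns, we obtain
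$$\Ex\|M\|^{2q}\le\Ex\|M^q\|_F^2\le\theta^{2q-2}\,\Ex\|M\|_F^2\le\theta^{2q-2}k^2\gamma^2,$$
where $\|\cdot\|_F$ is the Frobenius norm.

A binomial variable with integer mean $k$ is at least $k$ with probability at least $1/2$ \cite{KB}. Condition on $\sum_c\xi_c\ge k$, and choose $k$ of the selected indices at random. The result is a uniformly random $k$-set $S$, and the principal submatrix $H_S$ satisfies $\|H_S\|\le\|M\|$. By Markov's inequality,
\begin{align*}
\Pr[\|H_S\|>\epsilon]&\le2\Pr[\|M\|>\epsilon]\le2(k/t)^2e^{-(q-1)/2}\\
&\le2e^{t/11-2}e^{1-t/8}<2e^{-t/32}<\delta .
\end{align*}
The second line uses $k/t<t/22\le e^{t/22-1}$, $q>t/4-1$ and $t<k$.
\end{proof}

Theorem~2 of \cite{CHJ} asserts only StRIP, and has the smaller quantity $\epsilon-(k-1)/(\n-1)>0$ in place of $\epsilon$ in \eqref{delta}. It therefore follows.

\section{The Chirp Reconstruction Algorithm}

We keep the signal model of \cite{CHJ}. Let $\pi$ be a uniformly random permutation of the columns. The significant entries of $\as$ have values $s_1,\dots,s_k$, independent of $\pi$, in positions $\pi_1,\dots,\pi_k$. Let $S$ be the set of these positions, and let $\as_k$ be the restriction of $\as$ to $S$. Then
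$$f=A\as_k+\nu,\qquad \nu=A(\as-\as_k)+\mu .$$
We say that the tail is \emph{white} if, given $S$, the entries of $\as$ off $S$ are iid centered Gaussians. The following is a routine Chernoff bound.

\begin{lemma}\label{lem:white}
If the tail is white, $N\ge8$ and $k\le N$, then $\|A(\as-\as_k)\|\le2\|\as-\as_k\|$ with probability at least $1-e^{-(N-1)/2}$.
\end{lemma}
\begin{proof}
Fix $S$ and scale the variance to $1$. Put $n=\n-k$ and $\rho=\n/N\ge N$. The restriction of $\operatorname{Re}(A^\dagger A)$ to the complement of $S$ has eigenvalues $\lambda_1,\dots,\lambda_n\in[0,\rho]$ with sum $n$. The numbers $z_j=(\lambda_j-4)/(2\rho)$ are at most $1/2$ and satisfy
$$\sum_jz_j=-\frac{3n}{2\rho},\qquad\sum_jz_j^2\le\frac{(\rho+8)n}{4\rho^2}\le\frac n{2\rho}.$$
Let $Y=\|A(\as-\as_k)\|^2-4\|\as-\as_k\|^2$. Since $-\log(1-z)\le z+z^2$ for $z\le1/2$,
$$\Pr[Y>0]\le\Ex e^{Y/(4\rho)}=\prod_j(1-z_j)^{-1/2}\le e^{-n/(2\rho)}.$$
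Finally, $n/\rho=N-k/\rho\ge N-1$.
\end{proof}

The algorithm of \cite{CHJ} has two stages. The first searches for $S$. It takes the Walsh-Hadamard transform of $f(x+a)\overline{f(x)}$ for offsets $a\neq0$, reads a matrix $P$ from the peaks, finds $b$ with one more transform, subtracts the column found, and repeats. The second stage solves a least squares problem on the recovered support. With $A_S$ the submatrix of columns in $S$, the estimate analyzed in \cite{CHJ} is
\begin{equation}\label{ls}
\has^*=(A_S^\dagger A_S)^{-1}A_S^\dagger f,
\end{equation}
extended by zero off $S$.

To describe the interference in the first stage, put $F=\Phi\as_k$. The product $F(x+a)\overline{F(x)}$ is a sum of $k$ pure tones $|s_j|^2\varphi_{\pi_j}(x+a)\overline{\varphi_{\pi_j}(x)}$ and the cross term
$$X_a(x)=\sum_{j\ne j'}s_j\overline{s_{j'}}\,\varphi_{\pi_j}(x+a)\overline{\varphi_{\pi_{j'}}(x)} .$$

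\section{Analysis of the Algorithm}

In the normalization of \cite{CHJ}, the cross term has Fourier coefficients
$$\Gamma_a^l=N^{-3/2}\sum_x(-1)^{lx^\top}X_a(x).$$
We bound $X_a$ pointwise, which handles all $l$ together. Let $\mathbf 1$ denote the all-ones vector in $\mathbb{F}_2^m$.

\begin{lemma}\label{lem:swap}
If $\|\as_k\|=1$, $x\ne\mathbf1$ and $u>0$, then $\Pr[\,|F(x)|^2>4u\,]\le4e^{-u}$.
\end{lemma}
\begin{proof}
Choose $j$ with $x_j=0$. Pair each column $c=(P,b)$ with the column $c'$ obtained by flipping $b_j$. By \eqref{entries}, $\varphi_{c'}(x)=-\varphi_c(x)$. Write $\beta=\as_k$. Swapping the entries of $\beta$ within each pair according to independent fair coins leaves its law unchanged. So $F(x)$ has the law of
$$\sum_{\{c,c'\}}\pm(\beta_c-\beta_{c'})\varphi_c(x)$$
with independent fair signs, and $\sum|\beta_c-\beta_{c'}|^2\le2$. Hoeffding's inequality \cite{Hoeffding} states that $\Pr[(\sum\pm y_j)^2>2u\sum y_j^2]\le2e^{-u}$ for real $y_j$. Apply it, given $\beta$, to the real and imaginary parts.
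\end{proof}

\begin{theorem}\label{thm:cross}
Let $0<\delta<1$. With probability at least $1-\delta$, for all $a\ne0$ and all $l$,
$$|\Gamma_a^l|\le\sqrt{\frac{8k\log(N/\delta)}{N}}\;\|\as_k\|^2 .$$
\end{theorem}
\begin{proof}
Take $\|\as_k\|=1$ and put $L=\log(N/\delta)$. It suffices to show that $|X_a(x)|\le\sqrt{8kL}$ for all $x$ and all $a\neq0$. By Cauchy-Schwarz, $|F(x)|\le\sqrt k$ and $|X_a(x)|\le k$, so we may assume $k>8L$. This excludes $m=1$, where $k\le4$. Hence $L\ge\log8$ and $kL>32$.

By Lemma~\ref{lem:swap} and a union bound, with probability at least $1-\delta$ every $x\ne\mathbf1$ satisfies
$$|F(x)|^2\le4(L+\log4)\le20L/3 .$$
At least one of $x$ and $x+a$ differs from $\mathbf1$, so
\begin{align*}
|X_a(x)|&\le|F(x+a)|\,|F(x)|+1\\
&\le(2.6+0.2)\sqrt{kL}<\sqrt{8kL}.\qedhere
\end{align*}
\end{proof}

Theorem~5 of \cite{CHJ} is this bound for a single offset, with the smaller denominator $N^{1-r/m}$. We now come to the main theorem.

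\begin{theorem}\label{thm:main}
Let $\Phi$ be the $DG(m,r)$ sensing matrix, and let $\delta$ be given by \eqref{delta}. With probability at least $1-\delta$ over $S$, the estimate \eqref{ls} is defined and satisfies
\begin{equation}\label{main1}
\|\has^*-\as_k\|\le\frac{\|A(\as-\as_k)\|+\|\mu\|}{\sqrt{1-\epsilon}}
\end{equation}
for all values of $\as$ and $\mu$. The same holds for every $(k,\epsilon,\delta)$-support-StRIP matrix. For the $DG(m,r)$ matrix and a white tail, with probability at least $1-\delta-e^{-(N-1)/2}$,
\begin{equation}\label{main2}
\|\has^*-\as_k\|\le\frac{2\|\as-\as_k\|+\|\mu\|}{\sqrt{1-\epsilon}} .
\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:strip}, or by hypothesis, with probability at least $1-\delta$ every vector supported on $S$ satisfies \eqref{iso}. Then $A_S$ is injective, and $A(\has^*-\as_k)$ is the orthogonal projection of $\nu$ onto its range. Thus
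$$\sqrt{1-\epsilon}\,\|\has^*-\as_k\|\le\|A(\has^*-\as_k)\|\le\|\nu\|,$$
which gives \eqref{main1}. For \eqref{main2} we may assume $\delta<1$. Then $N>22k$, and Lemma~\ref{lem:white} applies.
\end{proof}

Inequality \eqref{main1} is the bound of Theorem~6 of \cite{CHJ}, with $1/\sqrt{1-\epsilon}$ in place of $2/(1-\epsilon)$, and \eqref{main2} implies \eqref{goal}.

Since $A$ has unit columns, \eqref{main1} also gives an $\ell_2/\ell_1$ bound with numerator $\|\as-\as_k\|_1+\|\mu\|$. The version printed in \cite{CHJ} carries an extra factor $N^{-1/2}$ on the $\ell_1$ term, which we do not claim. It comes from the inequality $\|\Phi z\|\le\|z\|_1$, which fails when $z$ has one nonzero entry.

\begin{remark}\label{counter}
Theorem~6 of \cite{CHJ} is worded for an arbitrary StRIP matrix. In that generality the hypothesis must be read as support-StRIP, since the statement is otherwise false.

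To see this, let $\Phi_0$ consist of two copies of an $N\times N$ Hadamard matrix, and let $k=\lceil N^{2/3}\rceil$. Two distinct random columns are equal with probability at most $1/N$. A uniformly random $k$-sparse unit vector $z$ has independent signs, so $\Ex(\|\Phi_0z\|^2/N-1)^2\le2/N$. By Chebyshev's inequality at level $\epsilon/2$, every small enough perturbation of $\Phi_0$ is $(k,\epsilon,9/(\epsilon^2N))$-StRIP. A generic real perturbation also makes every $A_S$ injective.

However, $S$ contains both copies of some column with probability at least $1-e^{-k(k-1)/(4N)}$, which tends to $1$. On those supports the least singular value of $A_S$ tends to zero with the perturbation. For $\as=\as_k$ and standard Gaussian $\mu$, the ratio $\|\has^*-\as_k\|/\|\mu\|$ then tends to infinity in probability.
\end{remark}

\begin{remark}
Here, as in \cite{CHJ}, the error bound concerns least squares on the true support. The pure tones have height $|s_j|^2/\sqrt N$ in the normalization of $\Gamma_a^l$. So neither Theorem~\ref{thm:cross} nor its counterpart in \cite{CHJ} proves that the first stage finds $S$, and we make no claim about that stage beyond Theorem~\ref{thm:cross}.
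\end{remark}

\end{document}
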